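# Twin-field key rates for phase-only clients with an untrusted laser and untrusted detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum networks for secure federated learning can be built from very simple clients. In a recent Sagnac-loop experiment, each client only modulates phases, while one untrusted node holds both the laser and the detectors. However, the security analysis assumes that this node emits the prescribed light. Here we determine what such clients can achieve without that assumption, if their only check on the light is one photon count summed over the whole run. Let $\eta$ be the transmittance from a client to the detectors. At imperfect visibility, no key can be distilled unless the node interferes blocks of $\Omega(1/\eta)$ pulses. We give a protocol with blocks of $O(1/\eta)$ pulses whose key rate is $\Theta(\eta)$. This is the optimal, twin-field scaling. The protocol is composably secure against general attacks, tolerates a visibility of 97%, and uses no decoy states, intensity modulation or photon-number cutoff. With just two phase settings and one classical message per block, a rate of order $\eta^2$ is still achievable.

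## I. Introduction

Quantum key distribution (QKD) can supply the one-time masks that hide individual model updates in federated learning. Liu et al. [1] demonstrated this with four clients on a Sagnac loop. An untrusted node, Eve, sends weak pulses around the loop and detects their interference, and the clients apply one of four phases. Since the laser and detectors are shared, adding a client is cheap.

However, the key length in Ref. [1] is computed for coherent states of known intensity [2], although the laser belongs to Eve. With no check on the light, she could read every phase with a bright pulse. The simplest remedy is a power meter. This raises a question: **how much key can clients obtain when they trust only a phase modulator and a meter for the total light?**

Existing approaches rely on other trusted resources. Proofs for plug-and-play systems [3, 4] use pulse-resolved energy monitoring, a single-mode filter, phase randomization and calibrated attenuation. Long-distance Sagnac networks also use intensity modulators for decoy states [5]. Twin-field QKD [6] can dispense with intensity modulation [7] or use Gaussian modulation [8], but those analyses trust the emitted states. Side-channel-free QKD [9] needs a vacuum-probability bound for every pulse, and its rate scales as $\eta^2$. The source-independent protocol of Ref. [10] gives the clients trusted detectors and stays below the repeaterless bound [11], which is also of order $\eta^2$.

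In this work, we show that the answer depends on how many pulses the node interferes at once. Pulse-by-pulse interference fails beyond a constant loss. If the node instead resolves the frequency of a photon within a block of $\Theta(1/\eta)$ pulses, the clients obtain a rate of order $\eta$. To our knowledge, this is the first proof that the repeaterless bound can be surpassed with no knowledge of the light beyond a total count.

The proof builds on several known ideas: recording queries in a Fourier basis [12], noncommutative central limits [13], bounded heterodyne fidelity tests [14], and quantum sampling [15]. The new step is an operator inequality that certifies a single excitation in a collective mode of the clients' random phases. It holds although Eve has many photons available for each detection that she announces.

## II. Results

### A. Framework

We consider two clients, Alice and Bob. Any other clients are treated as part of Eve.

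**Assumption 1 (modulator).** In each time slot, each client privately draws $z$ uniformly from the $M$-th roots of unity. The modulator acts as $z^{\hat n}$, where $\hat n$ counts the photons in all modes that cross it. There is no other leakage of $z$.

**Assumption 2 (counter).** Light reaches the modulator through a balanced beam splitter. Its second input is vacuum, and its second output goes to a photon counter.

Let $C$ be the total count of both clients over the run. It is used only to abort if $C>B$, where $B$ is $5/4$ times its honest mean. Eve controls everything else, and public communication is authenticated. She may use entangled multimode light, act adaptively, and send light through a modulator any finite number of times.

An honest node sends laser pulses that leave the modulators with intensity $\mu$. It groups the slots into blocks of length $d$ and applies a unitary interferometer $G$ to the $2d$ returning pulses, whose phases form a vector $\mathbf z$. The transmittance $\eta$ includes all losses at the node. The number of detections in a block is Poisson with mean $2d\mu\eta$. Each detection independently occurs at output $k$ with probability

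$$
\frac{v\,|(G\mathbf z)_k|^2+1-v}{2d},\tag{1}
$$

where $v$ is the visibility. The experiment of Ref. [1] has $d=1$ and $M=4$.

### B. Short blocks give no key

**Theorem 1.** *Suppose that either*

*(a) $\eta d\le(1-v)/8$, or*

*(b) $d=1$, $M=4$, $\mu\le1$ and $\eta\le1/6.4$.*

*Then, for every $G$, the secret-key rate is zero under arbitrary two-way post-processing. Eve needs to send only laser pulses.*

Ref. [1] reports nine runs, each lasting 200 s at 100 MHz. Its intensities and click totals give $1/\eta\approx 2\mu\,(2\times10^{10})/n_{\rm tot}$. This lies between 6.47 and 6.55 for the seven runs other than Alice–Bob, so case (b) applies to them. The key formula of Refs. [1, 2] is not contradicted, because it assumes a correct source. Theorem 1 shows that a power meter cannot enforce that assumption.

### C. Twin-field scaling from long blocks

Our protocol is given in Box 1. Throughout, $\gamma=10^{-4}$ and $s$ is a multiple of 200. The bounded test function $w$ and the finite partition of $\mathbb C$ into cells are specified in Methods. Neither depends on $\eta$.

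> **Box 1 | Block protocol**
>
> 1. The clients modulate $4s$ blocks. The node combines the two pulse trains on a balanced beam splitter and applies a $d$-point Fourier transform to each output. If a block has any detections, the node announces the frequency and port $(k,\pm)$ of a random one.
> 2. The clients abort if $C>B=10sd\mu$, or if fewer than $3s$ blocks were announced. For the first $3s$ announced blocks, Alice and Bob use their respective phases $z_j$ and $z'_j$ to compute
> $$x=\frac1{\sqrt d}\sum_{j=1}^d e^{2\pi ijk/d}z_j,\qquad y=\pm\frac1{\sqrt d}\sum_{j=1}^d e^{2\pi ijk/d}z'_j .$$
> 3. They divide these blocks into $s$ triples. In each triple, they assign the roles *test*, *idle* and *key* by an independent uniform permutation. They disclose the test blocks and abort if the average of $w(x,y)$ over them exceeds $0.03+3\gamma$. Idle blocks are discarded.
> 4. In each key block, Alice's raw bit is $a=\operatorname{sgn}\operatorname{Re}x$. She announces the cell $\tau$ containing $ax$. Bob records the cell $\sigma$ containing $y$.
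> 5. Alice sends a syndrome of $3s/4$ bits and a two-universal verification hash of $s/200$ bits. Bob decodes and announces whether the hash agrees. If it does, they extract $s/100$ bits by two-universal hashing.

**Theorem 2.** *There are absolute constants $\mu,c>0$ with the following property. Let $0<\eta\le1$, $d=\lceil1/(\mu\eta)\rceil$ and $M>d$. Under Assumptions 1 and 2, the protocol of Box 1 is $O(e^{-cs})$-correct and $O(e^{-cs})$-secret in trace distance against every attack. An honest node with $v\ge0.97$ can run it with abort probability $O(e^{-cs})$. Its key rate is*

$$
\frac1{400\,d}\ \ge\ \frac{\mu}{800}\,\eta\quad\text{bits per slot}.
$$

Both the rate and the block length have optimal order. In an honest run, Alice receives only laser light, which she could have prepared herself, and her output crosses a channel of transmittance $\eta$. Any such scheme has rate at most $-\log_2(1-\eta)$ [11], which is at most $2\eta$ for $\eta\le1/2$. For fixed $v\in[0.97,1)$, Theorem 1 shows that $d=\Omega(1/\eta)$ is necessary for a node of the form (1) to give any key at all.

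The mechanism is as follows. Purify the clients' random phases. Each photon that crosses a modulator adds at most one excitation to the purifying registers, so the counter ensures that most registers are unexcited. In this regime, $x$ and $y$ behave as heterodyne outcomes of two bosonic modes, whatever light Eve has used. The test checks that these modes share one excitation in a fixed pure state, which decouples them from Eve.

### D. Clients with two phases

Theorem 2 uses finer modulation as the loss grows. A fixed alphabet also suffices at every loss if the clients tell the node which pulses to interfere after modulating them. The random shift below is borrowed from round-robin QKD [16], where it is applied inside a trusted receiver.

**Theorem 3.** *Let $M=2$. Suppose that the clients announce a uniform shift $r\in\mathbb Z_d$ after both have finished modulating each block. Then there is a protocol with the security and abort guarantees of Theorem 2 and a key rate of at least $c'\eta^2$, where $c'>0$ is an absolute constant.*

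Thus two of the four phases used in Ref. [1] are enough to recover, with an untrusted laser, the $\eta^2$ scaling that its key formula gives with a trusted one.

## III. Discussion

In this work, we have shown that phase modulation and one integrated photon count suffice for the optimal rate–loss scaling of a network with an untrusted central node. The additional optics sit at the node and need not be trusted. Because the keys are composable, they can serve as the pairwise masks in secure aggregation. The required visibility corresponds to an error rate of 1.5%, while those reported for single-pulse interference in Ref. [1] are at most 1.44%.

The limiting statistics of our protocol are those of Gaussian-modulated twin-field QKD [8] at low intensity. In that setting, a trusted source provides the bosonic description. Here it is derived from the clients' own randomness.

While the scaling is optimal, we do not claim a practical key rate. We have not evaluated $\mu$, and our estimates would make it very small. We also assume an ideal modulator, and the node must resolve $\Theta(1/\eta)$ frequencies. It remains open whether a bounded number of phases can achieve a rate of order $\eta$.

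## IV. Materials and methods

### A. The attacks: proof of Theorem 1

In both cases, we construct an attack that is independent across blocks and has three properties:

- Eve measures the light from each client separately.
- The joint law of phases and announcements is exactly the honest one.
- The mean intensity at each modulator is at most $\mu$.

By the law of large numbers, $C\le B$ then holds with probability tending to one. The clients therefore accept with asymptotically the honest probability. Given Eve's classical record, their data are independent, and public discussion preserves this conditional independence. Hence the key rate is zero [17].

*(a)* Put $\nu=4/(1-v)$. Heterodyning $|\sqrt\nu z\rangle$ and rescaling gives $z+g$, where $g$ is a circular Gaussian with $\mathbb E|g|^2=1/\nu$. Let $\hat z=(z+g)/|z+g|$, so that $|\hat z-z|\le2|g|$. By symmetry, $\mathbb E\hat z=\lambda z$ with $\lambda$ real. Then $2-2\lambda\le4/\nu$, and so $\lambda^2\ge1-4/\nu=v$.

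For independent estimates of all $2d$ phases,

$$
\mathbb E|(G\hat{\mathbf z})_k|^2=\lambda^2|(G\mathbf z)_k|^2+1-\lambda^2 .
$$

With probability $v/\lambda^2$, Eve draws $k$ from the distribution $|(G\hat{\mathbf z})_k|^2/2d$. Otherwise she draws it uniformly. This reproduces Eq. (1).

For each block, she first draws the Poisson number $m$ of detections. She sends pulses that have intensity $m\nu$ at the modulators, splits each returning pulse into $m$ equal parts, and simulates $m$ independent detections. The mean intensity is $2d\mu\eta\nu\le\mu$.

*(b)* The four states $|i^l\sqrt\nu\rangle$ can be identified unambiguously with the state-independent success probability [18]

$$
p=4\min_{0\le l\le3}\ \sum_{n\equiv l\ (\mathrm{mod}\ 4)}e^{-\nu}\frac{\nu^n}{n!}.
$$

For $\nu=2.4$, this gives $p=2e^{-\nu}(\sinh\nu-\sin\nu)>0.869$. Eve probes both clients at intensity $\nu$ with probability $(1-e^{-2\mu\eta})/p^2\le1$, and otherwise sends vacuum.

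If she identifies both phases, she samples the honest outcome conditioned on at least one detection. In all other cases she reports no detection. The mean intensity is at most $2\mu\eta\nu/p^2<6.4\,\mu\eta\le\mu$. ∎

### B. From the counter to the phase registers

Replace each random phase by a register in a uniform superposition, to be measured later. Let $Z$ be the unitary that multiplies by the value of the phase. Define the Fourier basis $|n\rangle=Z^n|0\rangle$ for $0\le n<M$, where $|0\rangle$ is the uniform superposition. A passage of $n$ photons acts on the register as $Z^n$.

The *degree* of a set of registers is the sum of their Fourier labels. We write $N$ for the degree of the $2d$ registers of one block, and $N_{\rm tot}$ for that of the whole run.

**Lemma 4.** *For every attack, $\Pr[C\le B,\ N_{\rm tot}>2B]\le(8/9)^B$.*

**Proof.** Keep the counted light as quantum modes, and consider the observable $\Omega=(3/2)^{N_{\rm tot}}2^{-C}$. Initially $\langle\Omega\rangle=1$, and Eve's own operations do not change this value.

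For one passage, decompose the state by the incoming photon number $n$ and the number $l$ diverted to the counter. These components remain orthogonal, and $\Omega$ does not couple them. The operator $Z^{n-l}$ permutes the Fourier basis and raises the degree by at most $n-l$. The contribution of each $n$ to $\langle\Omega\rangle$ is therefore multiplied by at most

$$
\sum_l\binom nl2^{-n}(3/2)^{n-l}2^{-l}=1 .
$$

Thus $\langle\Omega\rangle\le1$ at the end of the run. Markov's inequality gives the bound $2^B(2/3)^{2B}$. ∎

### C. Test function, key map and honest performance

Let $Q_v$ be the law on $\mathbb C^2$ with density

$$
\pi^{-2}\left(v\,\frac{|x+y|^2}{2}+1-v\right)e^{-|x|^2-|y|^2}.
$$

For $\xi\in\mathbb C^2$, define

$$
U(\xi)=e^{2i\operatorname{Re}(\xi_1x+\xi_2y)},\qquad
\chi(\xi)=\left(1-\tfrac12|\xi_1+\xi_2|^2\right)e^{-|\xi|^2/2}.
$$

Gaussian integration gives $\mathbb E_{Q_1}U(\xi)=\chi(\xi)e^{-|\xi|^2/2}$ and $\mathbb E_{Q_0}U(\xi)=e^{-|\xi|^2}$. All integrals over $\xi$ below use the measure $d^4\xi/\pi^2$. We have $|\chi|\le1$, $\int\chi^2=1$ and $\int\chi e^{-|\xi|^2/2}=0$.

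*Test function.* Fix $R$ such that $\int_{|\xi|>R}|\chi|\le\gamma$, and set

$$
w(x,y)=1-\int_{|\xi|\le R}\chi(\xi)\,e^{|\xi|^2/2}\,U(\xi).\tag{2}
$$

This function is real, bounded and continuous. The identities above give

$$
\mathbb E_{Q_v}w\le1-v+\gamma.\tag{3}
$$

*Key map.* Put $I=(|x|^2+|y|^2)/2$ and $t=\operatorname{Re}(x\bar y)/I$. Under $Q_0$, the variables $|x\pm y|^2/2=I(1\pm t)$ are independent unit exponentials. Hence $t$ is uniform on $[-1,1]$ and independent of $I$. Under $Q_v$, it therefore has density $(1+vt)/2$.

The pair $(ax,y)$ determines $at$. Given this pair, $|t|$ is known, and knowing $a$ is equivalent to knowing $\operatorname{sgn}t$. With $H_2$ the binary entropy,

$$
H(a\mid ax,y)\le\int_0^1H_2\!\left(\frac{1+vt}2\right)dt
=1-\frac1{\ln2}\sum_{l\ge1}\frac{v^{2l}}{(2l-1)\,2l\,(2l+1)} .
$$

At $v=0.97$, the first three terms show that this is below $0.747$.

As cells, take the half-open squares of side $2^{-L}$ that tile $[-L,L)^2$, together with the complement of that box. We set $\operatorname{sgn}0=1$. These partitions are nested and generate the Borel sets. We can therefore fix $L$ such that, under $Q_{0.97}$,

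$$
H(a\mid\tau,\sigma)<0.748.\tag{4}
$$

Under $Q_1$, symmetry gives $\Pr[a,\tau]=p_\tau/2$, where $p_\tau>0$ for every possible $\tau$ and $\sum_\tau p_\tau=1$.

*Honest performance.* A node with $v>0.97$ lowers its visibility to $0.97$ by occasionally announcing a uniform label. Each block is announced with probability at least $1-e^{-2}>3/4$. The count $C$ is Poisson with mean $4B/5\ge8s$. Thus step 2 aborts with exponentially small probability.

For a fixed label, and before conditioning on the announcement, $x$ and $y$ are independent normalized sums of independent phases. Since $M\ge3$, these phases satisfy $\mathbb Ez=\mathbb Ez^2=0$. The law of $(x,y)$ tends to $Q_0$ as $d\to\infty$, uniformly in $M$ and the label, and $\mathbb E|x|^4,\mathbb E|y|^4\le2$.

By Eq. (1), conditioning on the announcement multiplies this law by $v|x+y|^2/2+1-v$. The fourth-moment bound gives uniform integrability, so the conditional law tends to $Q_v$.

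Since $d\ge1/\mu$, Eqs. (3) and (4) imply, for small enough $\mu$, that the honest data satisfy $\mathbb Ew\le0.03+2\gamma$ and $H(a\mid\tau,\sigma)\le0.749$. Step 3 then aborts with probability $O(e^{-cs})$ by Hoeffding's inequality. The same holds for step 5, because universal Slepian–Wolf codes have exponentially small error at rates above the conditional entropy [19].

### D. Security analysis: proof of Theorem 2

We regard functions of the phases as operators on the registers of a block. Let $E_{a,\tau}$ be the projector onto Alice's outcome $(a,\tau)$. The following proposition is proved in the Supplementary Information.

**Proposition 5.** *There are absolute constants $\varepsilon_0,\Lambda>0$ with the following property. Let $M>d\ge2$, and let $D$ be the projector onto $N+1>\varepsilon_0d$. For every label $(k,\pm)$, there is a projector $\Pi$ on the block such that*

$$
1-\Pi\ \preceq\ w+2\gamma+\Lambda D,\tag{5}
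$$

$$
\Pi E_{a,\tau}\Pi\ \preceq\ \tfrac12(1+\gamma)\,p_\tau\,\Pi\quad\text{for all }a,\tau.\tag{6}
$$

Choose $\mu$ small enough for the preceding subsection, with $\mu\le\min\{1/2,\ \gamma\varepsilon_0/(23\Lambda)\}$. Correctness follows from the verification hash. We prove secrecy in four steps.

*Step 1: few blocks have high degree.* If $N_{\rm tot}\le2B$, the number of retained blocks with $D=1$ is at most $(2B+3s)/(\varepsilon_0d)\le23s\mu/\varepsilon_0$. Idle blocks are discarded, so we may measure $D$ on them without changing the output of the protocol. Lemma 4 gives

$$
\Pr\Big[\text{step 2 passes and }\Lambda\sum_{\rm idle}D>\gamma s\Big]=O(e^{-cs}).\tag{7}
$$

Let $\omega$ record the announcements, the count, the roles, the test data and the idle outcomes. Call $\omega$ *good* if steps 2 and 3 of Box 1 pass and $\Lambda\sum_{\rm idle}D\le\gamma s$. By Eq. (7), it suffices to treat good records. Let $\Psi_\omega$ be the corresponding subnormalized state of the key blocks and a purifying system $\mathsf E$, which we give to Eve.

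*Step 2: few key blocks lie outside $\Pi$.* Suppose that we also measure $1-\Pi$ on the key block of each triple $i$, with outcome $e_i\in\{0,1\}$. Let $w_i$ and $D_i$ be the test and idle outcomes of that triple, and put

$$
X_i=e_i-w_i-2\gamma-\Lambda D_i .
$$

Condition on the announcements and the count, and process the triples in order. The roles in triple $i$ are independent of the past. The conditional mean of $X_i$ is therefore the average of $\langle1-\Pi-w-2\gamma-\Lambda D\rangle$ over its three blocks, which is nonpositive by Eq. (5).

The $X_i$ are bounded by an absolute constant. By Azuma's inequality, $\sum_iX_i\le\gamma s$ except with probability $e^{-cs}$. For a good record, this implies

$$
\sum_ie_i\le(0.03+7\gamma)s\le\beta s,\qquad\beta=0.031.
$$

Thus, at an exponentially small total cost in trace distance, we may replace each good $\Psi_\omega$ by

$$
\Psi'_\omega=\sum_{|F|\le\beta s}\Psi_{\omega,F},\qquad
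\Psi_{\omega,F}=\bigotimes_{i\in F}(1-\Pi_i)\bigotimes_{i\notin F}\Pi_i\ \Psi_\omega .
$$

*Step 3: min-entropy.* This sum has at most $2^{sH_2(\beta)}$ terms, which are mutually orthogonal. By the Cauchy–Schwarz inequality,

$$
|\Psi'_\omega\rangle\langle\Psi'_\omega|\preceq2^{sH_2(\beta)}\sum_F|\Psi_{\omega,F}\rangle\langle\Psi_{\omega,F}| .
$$

Let $\rho_{\mathbf a,\boldsymbol\tau,\omega}$ be the subnormalized state of $\mathsf E$ when Alice obtains the strings $\mathbf a$ and $\boldsymbol\tau$. Apply Eq. (6) for $i\notin F$. For $i\in F$, use $E_{a,\tau}\preceq E_\tau:=\sum_aE_{a,\tau}$. This gives

$$
\rho_{\mathbf a,\boldsymbol\tau,\omega}\preceq2^{sH_2(\beta)}\left(\frac{1+\gamma}2\right)^{(1-\beta)s}\tilde\rho_{\boldsymbol\tau,\omega},
$$

where

$$
\tilde\rho_{\boldsymbol\tau,\omega}=\sum_{|F|\le\beta s}\ \prod_{i\notin F}p_{\tau_i}\ \operatorname{Tr}_{\rm key}\Big[\bigotimes_{i\in F}E_{\tau_i}\,|\Psi_{\omega,F}\rangle\langle\Psi_{\omega,F}|\Big].
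$$

The operators $\tilde\rho_{\boldsymbol\tau,\omega}$ do not depend on $\mathbf a$, and their traces sum to at most one. Therefore

$$
H_{\min}(\mathbf a\mid\boldsymbol\tau,\omega,\mathsf E)\ge s\big[(1-\beta)(1-\log_2(1+\gamma))-H_2(\beta)\big]>0.769\,s .
$$

*Step 4: privacy amplification.* The syndrome, the verification hash and Bob's verdict contain $0.755s+1$ bits. The remaining min-entropy is at least $0.014s-1$. By the leftover hash lemma [20], extracting $\ell$ bits from min-entropy $H$ has trace-distance error at most $2^{-(H-\ell)/2}$. For $\ell=0.01s$, this is exponentially small. ∎

### E. Two phases: proof of Theorem 3

Set $\Lambda=2+2/\gamma$, $d=\lceil(20\Lambda/(\gamma\eta))^2\rceil$ and $\mu=1/(d\eta)$, so that $B=10s/\eta$. After learning $r$, the node interferes Alice's pulse $j$ with Bob's pulse $j+r \pmod d$ for every $j$. It announces one detection $(j,\pm)$.

The clients follow Box 1 with $a=z_j$, $\sigma=\pm z'_{j+r}$, no announcement $\tau$, and $w=(2+\gamma)\mathbf 1[a\ne\sigma]$. At $v=0.97$, the honest error rate is $0.015$, so the abort bounds hold as before. The secrecy proof above uses only Eqs. (5)–(7), which we now verify.

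In the Fourier basis of the two announced registers, let $\Pi$ project onto the span of $|01\rangle$ and $|10\rangle$. Let $D=|11\rangle\langle11|$. Since $Z$ flips one label, $\Pi E_a\Pi=\Pi/2$, which gives Eq. (6).

For a vector with components $f_{mn}$, the error probability $e$ is at least $\|f_{00}\mp f_{11}\|^2/2$. Hence

$$
\langle1-\Pi\rangle\le\big(\sqrt{2e}+\sqrt{\langle D\rangle}\big)^2+\langle D\rangle\le(2+\gamma)e+\Lambda\langle D\rangle,
$$

which gives Eq. (5).

For Eq. (7), it suffices to consider measuring all registers in the Fourier basis. No light interacts with a block after its shift is announced, so this measurement can be made before the shift is drawn. Suppose that Alice and Bob have $N_A$ and $N_B$ excited registers in the block. The probability that the shift aligns two of them is at most

$$
\min\{1,N_AN_B/d\}\le\frac{N_A+N_B}{2\sqrt d}.
$$

An outcome $D=1$ requires such an alignment. By Lemma 4 and Azuma's inequality, except with exponentially small probability, either $C>B$ or the number of blocks with an alignment is at most $B/\sqrt d+\gamma s/(2\Lambda)\le\gamma s/\Lambda$. This proves Eq. (7). The rate is $1/(400d)=\Omega(\eta^2)$. ∎

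## Supplementary Information

In this supplement, we prove Proposition 5. We first establish two estimates that hold uniformly over all states of a block, and then construct $\Pi$.

Fix $M>d\ge2$ and a label $(k,\pm)$. The index $j$ now runs over all $2d$ registers. For a unit vector $f$, write $\langle\cdot\rangle$ for its expectation values, and put

$$
\varepsilon=\frac{\langle N\rangle+1}d .
$$

All implied constants are absolute.

### S1. Averages over registers

**Lemma S1.** *Let $Y_j$ act on register $j$, with $\|Y_j\|\le b/d$. Then*

$$
\Big\|\sum_j\big(Y_j-\langle0|Y_j|0\rangle\big)f\Big\|\le5b\sqrt\varepsilon .
$$

**Proof.** Let $q_j=1-|0\rangle\langle0|_j$. Since $\sum_jq_j\preceq N$, we have $\sum_j\|q_jf\|\le\sqrt{2d\langle N\rangle}$. Write

$$
Y_j-\langle0|Y_j|0\rangle=\big(Y_j-\langle0|Y_j|0\rangle\big)q_j+A_j,\qquad A_j=q_jY_j(1-q_j).
$$

The first terms contribute at most $2\sqrt2\,b\sqrt\varepsilon$.

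For $j\ne l$, we have $\langle A_jf,A_lf\rangle=\langle A_l^\dagger f,A_j^\dagger f\rangle$. Also, $\|A_j^\dagger f\|\le(b/d)\|q_jf\|$. Hence

$$
\Big\|\sum_jA_jf\Big\|^2\le(b/d)^2\big(2d+2d\langle N\rangle\big)=2b^2\varepsilon .
$$

The total is at most $3\sqrt2\,b\sqrt\varepsilon$. ∎

### S2. Emergent bosonic modes

Split the cyclic shift as $Z=S+J$, where $S=\sum_{n=0}^{M-2}|n+1\rangle\langle n|$ and $J=|0\rangle\langle M-1|$. Write $\xi_1x+\xi_2y=\sum_j\alpha_jZ_j$. The coefficients are linear in $\xi$, with $|\alpha_j|\le|\xi|/\sqrt d$ and $\sum_j\overline{\alpha_j(\xi)}\alpha_j(\xi')=\bar\xi\cdot\xi'$. Define

$$
h_j=\alpha_jS_j+\bar\alpha_jS_j^\dagger,\qquad
\tilde h_j=\alpha_jJ_j+\bar\alpha_jJ_j^\dagger,\qquad
V(\xi)=e^{i\sum_jh_j}.
$$

Then $U(\xi)=e^{i\sum_j(h_j+\tilde h_j)}$. For comparison, let $W(\xi)=e^{i(\xi\cdot\hat a^\dagger+\bar\xi\cdot\hat a)}$ be the Weyl operators of two bosonic modes.

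**Lemma S2.** *(i) Let $\theta$ be the phase for which $W(\xi)W(\zeta)W(\xi')=e^{i\theta}W(\xi+\zeta+\xi')$. With $r=1+|\xi|+|\zeta|+|\xi'|$,*

$$
\big\|V(\xi)V(\zeta)V(\xi')f-e^{i\theta}V(\xi+\zeta+\xi')f\big\|=O(r^3\sqrt\varepsilon).
$$

*(ii) With $r=1+|\xi|$,*

$$
\langle U(\xi)\rangle=e^{-|\xi|^2/2}\langle V(\xi)\rangle+O(r^3\sqrt\varepsilon).
$$

**Proof.** Let $h_j^{(1)},h_j^{(2)},h_j^{(3)}$ be Hermitian operators on register $j$, each of norm $O(r/\sqrt d)$. Comparing Taylor expansions through second order gives

$$
e^{ih_j^{(1)}}e^{ih_j^{(2)}}e^{ih_j^{(3)}}=e^{i\sum_lh_j^{(l)}}e^{Y_j}+O(r^3d^{-3/2}),\qquad
Y_j=-\tfrac12\sum_{l<l'}[h_j^{(l)},h_j^{(l')}].
$$

All the exponentials are unitary. In the tensor product over registers, the errors therefore add up to $O(r^3d^{-1/2})=O(r^3\sqrt\varepsilon)$.

Put $Y=\sum_jY_j$ and $Y^0=\sum_j\langle0|Y_j|0\rangle$. Since $Y$ is anti-Hermitian, Lemma S1 gives

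$$
\|(e^Y-e^{Y^0})f\|\le\|(Y-Y^0)f\|=O(r^2\sqrt\varepsilon).
$$

Thus

$$
\prod_{l=1}^3e^{i\sum_jh_j^{(l)}}f=e^{Y^0}e^{i\sum_{j,l}h_j^{(l)}}f+O(r^3\sqrt\varepsilon).\tag{S1}
$$

We have $\sum_j\langle0|[h_j(\xi),h_j(\xi')]|0\rangle=\bar\xi\cdot\xi'-\xi\cdot\bar\xi'$. This equals the commutator of the bosonic generators, which proves (i).

For (ii), put $T=\sum_j\alpha_jJ_j$. A register in the state $|M-1\rangle$ contributes at least $d$ to the degree. By the Cauchy–Schwarz inequality,

$$
\|Tf\|\le|\xi|\Big(\sum_j\|J_jf\|^2\Big)^{1/2}\le|\xi|\sqrt\varepsilon .\tag{S2}
$$

This is the only step that needs a large alphabet.

For $0\le t\le1$, let $\Gamma_t=V(\xi)e^{it(T+T^\dagger)}$ and $g(t)=\langle\Gamma_t\rangle$. Because $M\ge3$, the vectors $h_j|0\rangle\propto|1\rangle$ and $\tilde h_j|0\rangle\propto|M-1\rangle$ are orthogonal. Equation (S1) then has $Y^0=0$ and gives $g(1)=\langle U(\xi)\rangle+O(r^3\sqrt\varepsilon)$.

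Differentiating,

$$
g'(t)=i\langle\Gamma_tT\rangle+i\langle T^\dagger\Gamma_t\rangle+i\big\langle\Gamma_t\,(T^\dagger-\Gamma_t^\dagger T^\dagger\Gamma_t)\big\rangle .
$$

The first two terms are $O(r\sqrt\varepsilon)$ by Eq. (S2). Since $\Gamma_t$ is a tensor product, expansion on each register gives

$$
T^\dagger-\Gamma_t^\dagger T^\dagger\Gamma_t=i\sum_j\bar\alpha_j[h_j+t\tilde h_j,J_j^\dagger]+O(r^3d^{-1/2}).
$$

Here $\langle0|[h_j+t\tilde h_j,J_j^\dagger]|0\rangle=t\alpha_j$. By Lemma S1, the right-hand side acts on $f$ as the scalar $it|\xi|^2$, up to an error $O(r^3\sqrt\varepsilon)$. Hence

$$
g'(t)=-t|\xi|^2g(t)+O(r^3\sqrt\varepsilon).
$$

Integrating from $g(0)=\langle V(\xi)\rangle$ proves (ii). ∎

### S3. Proof of Proposition 5

We use an approximate version of the projector in von Neumann's proof of uniqueness for the Weyl relations [21].

Let $P$ project onto the bosonic state $(\hat a_1^\dagger+\hat a_2^\dagger)|{\rm vac}\rangle/\sqrt2$. Its characteristic function is $\operatorname{Tr}[PW(\xi)]=\chi(\xi)$, which is real and even. Therefore

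$$
P=\int\chi(\xi)W(\xi),\qquad PW(\zeta)P=\chi(\zeta)P .
$$

Expand the second identity using the first. The map $\varphi\mapsto\int\varphi(\xi)W(\xi)$ is injective on $L^1$ [21], so the coefficient functions on the two sides agree. We may therefore replace $W$ by $V$ in the expanded identity:

$$
\iint\chi(\xi)\chi(\xi')\,e^{i\theta(\xi,\zeta,\xi')}\,V(\xi+\zeta+\xi')=\chi(\zeta)\,\Phi,\qquad\Phi:=\int\chi(\xi)V(\xi).
$$

The operator $\Phi$ is Hermitian. Since $\chi$ has Gaussian decay, the error in Lemma S2(i) is integrable, and

$$
\Phi V(\zeta)\Phi f=\chi(\zeta)\,\Phi f+O\big((1+|\zeta|)^3\sqrt\varepsilon\big).\tag{S3}
$$

*Construction of $\Pi$.* We have $e^{i\phi N}V(\xi)e^{-i\phi N}=V(e^{i\phi}\xi)$ and $\chi(e^{i\phi}\xi)=\chi(\xi)$. Hence $\Phi$ commutes with $N$. In particular, it preserves $\mathcal H_0=\ker D$, whose unit vectors all have $\varepsilon\le\varepsilon_0$.

Equation (S3) with $\zeta=0$ shows that $\|\Phi^2-\Phi\|=O(\sqrt{\varepsilon_0})$ on $\mathcal H_0$. Let $\Pi$ project onto the span of the eigenvectors of $\Phi$ in $\mathcal H_0$ with eigenvalue above $1/2$. Then

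$$
\|(\Phi-\Pi)f\|=O(\sqrt{\varepsilon_0})\quad\text{for all unit }f\in\mathcal H_0.\tag{S4}
$$

*Proof of Eq. (6).* Let $f$ be a unit vector in the range of $\Pi$. By Eq. (S4), $\Phi f=f+O(\sqrt{\varepsilon_0})$. Equation (S3) and Lemma S2(ii) give

$$
\langle U(\zeta)\rangle=\chi(\zeta)e^{-|\zeta|^2/2}+O\big((1+|\zeta|)^3\sqrt{\varepsilon_0}\big).
$$

The main term is the characteristic function of $Q_1$. Take any sequence of such vectors with $\varepsilon_0\to0$, allowing $d$, $M$ and the label to vary. By Lévy's continuity theorem, the laws of $(x,y)$ converge weakly to $Q_1$.

There are finitely many outcomes $(a,\tau)$. Each is a set with $Q_1$-null boundary and probability $p_\tau/2>0$. Hence, for all sufficiently small $\varepsilon_0$, every such $f$ satisfies $\langle E_{a,\tau}\rangle\le(1+\gamma)p_\tau/2$. This is Eq. (6).

*Proof of Eq. (5).* First let $f$ be a unit vector in $\mathcal H_0$. Insert Lemma S2(ii) into Eq. (2). Since $R$ is an absolute constant,

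$$
\langle w\rangle=1-\int_{|\xi|\le R}\chi(\xi)\langle V(\xi)\rangle+O(\sqrt{\varepsilon_0})\ \ge\ 1-\langle\Phi\rangle-\gamma-O(\sqrt{\varepsilon_0}).
$$

Together with Eq. (S4), this gives $\langle1-\Pi-w\rangle\le3\gamma/2$ once $\varepsilon_0$ is small enough.

Now let $f$ be any unit vector. Put $K=1+\sup|w|$ and $\Lambda=2K^2/\gamma$, so that $\|1-\Pi-w\|\le K\le\Lambda$. If $\langle D\rangle=1$, the required inequality is immediate. Otherwise, the normalized projection of $f$ onto $\mathcal H_0$ has trace distance $\sqrt{\langle D\rangle}$ from $f$. Consequently,

$$
\langle1-\Pi-w\rangle\le\frac{3\gamma}2+2K\sqrt{\langle D\rangle}\le2\gamma+\Lambda\langle D\rangle .
$$

This proves Eq. (5). ∎
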